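\documentclass{article}

\usepackage{times}
\usepackage{amsmath, amsthm, amsfonts}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Polynomial Time Approximation Schemes for the Bi-Objective Traveling Thief Problem in Fixed Euclidean Dimension and on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the traveling thief problem (TTP), a vehicle chooses a tour and a set of items, and slows down with the weight it carries. An approximation scheme is known for a fixed tour. When tour and packing are both free, the best published guarantee is a factor of $9+\eps$ in both profit and travel time. We give approximation schemes for this bi-objective problem. For cities in $\mathbb{R}^d$, we compute a set that contains, for every solution, one with at least $1-\eps$ times its profit and at most $1+\eps$ times its travel time. The capacity is respected exactly, and the time per unit distance may be any positive, non-decreasing, efficiently computable function of the load. The algorithm takes randomised time $F(\eps,d)\,N^{O(1)}$ on inputs of size $N$, or deterministic polynomial time for fixed $\eps$ and $d$. Using a recent embedding theorem of Le, we also obtain a randomised polynomial time scheme for planar graphs. Both results rest on a decomposition that separates the packing decisions of different parts of a tour in every metric space.
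\end{abstract}

\section{Introduction}

The traveling thief problem (TTP)~\cite{Bonyadi} was proposed in order to understand what happens when two well-studied optimisation problems interact. It couples the traveling salesperson problem (TSP) with the knapsack problem by letting the speed of the vehicle depend on its load. The standard benchmark instances~\cite{Benchmark} place the cities in the plane, where each component on its own has an approximation scheme. It is natural to ask whether the interaction destroys this property.

Most theoretical results fix one component. Neumann, Polyakovskiy, Skutella, Stougie and Wu~\cite{PWT} treat packing while traveling (PWT), where the route is given. They obtain a dynamic program and a fully polynomial time approximation scheme (FPTAS) for the gain over the cost of traveling empty. They also show that profit minus travel cost admits no approximation ratio unless $P=NP$. Bossek et al.~\cite{Bossek} and Eube et al.~\cite{EubeA} study tours for a given packing. The first guarantee for the joint problem is due to Eube, Luo, R\"oglin and Sturm~\cite{EubeB}. They treat profit and time as two objectives and approximate both within $9+\eps$, in any metric and for any monotone speed law. We know of no better published bound for the plane. Approximation schemes are known for two related problems: Euclidean capacitated orienteering~\cite{Bock}, where the speed is constant, and thief orienteering on acyclic digraphs~\cite{Bloch}, where the graph orders the cities.

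We show that in Euclidean space of fixed dimension both objectives can be approximated arbitrarily well at the same time (Theorem~\ref{thm:euclid}). The time per unit distance may be any positive non-decreasing function of the load, all numbers are encoded in binary, and the capacity is never exceeded. In the randomised version, the exponent of the running time depends neither on $\eps$ nor on the dimension. With Le's embedding theorem~\cite{Le}, we also obtain a randomised scheme for planar graphs (Theorem~\ref{thm:planar}). Unless $P=NP$, neither objective can be kept exact and the scheme cannot be made fully polynomial. For a bounded speed ratio, the gain guarantee of~\cite{PWT} carries over to the full Euclidean TTP, with an additional loss of $\eps$ times the baseline cost (Corollary~\ref{cor:gain}).

The dynamic program for PWT considers the items in the order of the route and remembers the smallest load for each rounded objective value. Without a given route there is no such order. Following Sitters' work on minimum latency~\cite{Sitters}, one can cut a tour into trips that return to the depot and use a constant number of speeds each. However, these trips compete for the same items, and a table cannot remember which items have been taken. Our main step removes this competition. We discard a small part of the profit and use the freed weight to move items between trips. Afterwards, the items left for later trips are described by just two thresholds, one on the ratio of profit to weight and one on the distance to the depot. These thresholds take the place of the order of the route.

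Using this ratio to restrict when an item is handled is related to the scheme of Megow and Verschae~\cite{Megow} for scheduling with varying speed. To find a single trip we use Arora's dissection~\cite{Arora} for several paths at once, as in~\cite{Sitters}. We round inside every cell, as Skachkov and Dorn~\cite{SD} do for weighted minimum latency. In those problems every job or customer must be served, so no selection takes place.

Section~\ref{sec:problem} defines the problem. Section~\ref{sec:dp} proves the decomposition and gives the dynamic program, both for arbitrary metrics. Section~\ref{sec:approx} derives the approximation schemes, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}\label{sec:problem}

An instance has a set $V$ of $n\ge2$ cities in a metric space, a start $s\in V$, a destination $t\in V$ and a set $V_0\subseteq V$ of required cities. There is a set $M$ of $m$ items. Item $e$ lies in city $v(e)$ and has an integer profit $p(e)>0$ and an integer weight $w(e)\ge0$. For a set $S$ of items, $p(S)$ and $w(S)$ denote the sums. The vehicle has an integer capacity $W$. With load $w$ it needs time $f(w)$ per unit distance, where $f\colon\{0,\dots,W\}\to\mathbb{Q}_{>0}$ is non-decreasing. We write $N$ for the binary size of the instance and assume that $f$ can be evaluated in time polynomial in $N$. Euclidean cities are distinct points with rational coordinates.

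A \emph{solution} $x$ consists of a walk, that is, a sequence of cities, from $s$ to $t$ through all of $V_0$, and a set $S\subseteq M$ with $w(S)\le W$. Each item of $S$ is picked up at a specified visit to its city. The profit is $P(x)=p(S)$. The travel time $T(x)$ is the sum, over the steps of the walk, of the distance multiplied by $f$ of the current load.

Suppose we delay each item to the last visit of its city and skip all other visits except the start. This does not increase $T(x)$, so walks with at most $n$ steps suffice and repeated visits give no advantage. The classical TTP is the case $s=t$, $V_0=V$, with no item at $s$ and
$$f(w)=\frac{1}{v_{\max}-\nu w},\qquad \nu=\frac{v_{\max}-v_{\min}}{W}.$$
Taking $V_0=\emptyset$ gives the model of~\cite{EubeB}. PWT is the case of cities on a line with $s$ and $t$ at its ends.

Following~\cite{PY00}, we call a set of solutions an \emph{$\eps$-Pareto set} if, for every solution $x^*$, it contains a solution $x$ with
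$$P(x)\ge(1-\eps)P(x^*)\quad\text{and}\quad T(x)\le(1+\eps)T(x^*).$$
A quantity is \emph{efficiently bounded} if it is at most $F(\eps,d)N^{O(1)}$ for a computable function $F$ and an absolute constant in the exponent. As $(\ln N)^a\le a!\,N$, this permits factors $(\log N)^a$ where $a$ depends only on $\eps$ and $d$.

\section{Dynamic Programming}\label{sec:dp}

In this section the metric is arbitrary. We assume that $1/\eps$ is an integer of size at least $8$, and set
$$k=\eps^{-2},\qquad H=12\,\eps^{-4},\qquad K=H+2.$$
Let $\Gamma$ be the smallest power of $1+\eps$ that is at least $4(m+1)/\eps^2$.

\subsection{Trips and quadrants}

A \emph{rate} is an integer power of $1+\eps$ in $[f(0),(1+\eps)f(W)]$. For a rate $c$, let $W(c)$ be the largest $w\in\{0,\dots,W\}$ with $f(w)\le c$. It can be found by binary search.

A \emph{trip} is a walk that ends at $t$ and is divided into $K$ consecutive \emph{legs}, possibly of length zero. Leg $j$ has a length $L_j$, a rate $c_j$, and a set $S_j$ of items in cities that it visits. The sets $S_j$ are disjoint, and the rates satisfy $c_j\le c_{j+1}\le\Gamma c_j$. The \emph{cost} of the trip is $\sum_j c_jL_j$. The trip is \emph{valid for the initial load $\lambda$} if
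$$\lambda+w(S_1\cup\dots\cup S_j)\le W(c_j)\qquad\text{for }1\le j\le K.$$
A vehicle that starts a valid trip with load $\lambda$ respects the capacity, and its travel time is at most the cost of the trip.

We sort $M$ by non-decreasing $w(e)/p(e)$ and write $\rank(e)\in\{1,\dots,m\}$ for the position of $e$. Thus the items with the most profit per weight come first. A \emph{quadrant} is a set of the form
$$Q(\theta,\tau)=\{e\in M \mid \rank(e)>\theta \text{ and } \dist(v(e),t)\le\tau\}.$$
There are at most $(m+1)^2$ quadrants, including $M$ and $\emptyset$.

\begin{theorem}\label{thm:structure}
For every solution with profit $P$ and travel time $T$ there are quadrants $M=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_z=\emptyset$, with $1\le z\le m+1$, and $z$ trips with the following properties.
\begin{enumerate}
\item The first trip starts at $s$ and visits all of $V_0$. The others start at $t$.
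\item Trip $y$ takes only items of $Q_{y-1}\setminus Q_y$, and it is valid for the load collected by trips $1,\dots,y-1$.
\item The total profit is at least $(1-5\eps)P$ and the total cost is at most $(1+3\eps)T$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the decomposition}

Let the given solution pick up the items $S=\{e_1,\dots,e_q\}$ in this order. \emph{Position $\ell$} is the point of the walk at which $e_\ell$ is picked up, and position $0$ is the start. Let $\Lambda(\ell)=w(\{e_1,\dots,e_\ell\})$. For $e\in S$ define
$$U(e)=w(\{e'\in S\mid \rank(e')\le\rank(e)\}).$$
As $U$ is non-decreasing in the rank, we have
\begin{equation}\label{eq:prefix}
w(\{e\in S\mid U(e)\le u\})\le u\qquad\text{for all }u\ge0.
\end{equation}

We first discard some items. Once weight $u$ has been left behind, \eqref{eq:prefix} shows that there is room for all items with $U(e)\le u$. The next lemma ensures that only a few of the items on board have a much larger value of $U$.

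\begin{lemma}\label{lem:discard}
There is a set $D\subseteq S$ with $p(D)\le4\eps P$ and the following property. Let $\sigma(\ell)=w(D\cap\{e_1,\dots,e_\ell\})$. Then for every $\ell$, at most $k$ items $e\in\{e_1,\dots,e_\ell\}\setminus D$ satisfy $U(e)>\sigma(\ell)/\eps$.
\end{lemma}

\begin{proof}
Call $e\in S$ \emph{heavy} if $w(e)>\eps U(e)$ and \emph{light} otherwise.

Start with $D_1=\emptyset$ and scan the light items in the order of pickup. Add $e$ to $D_1$ if the current weight of $D_1$ is less than $\eps U(e)$. Items of weight zero have $U(e)=0$ and are never added. Let $S'$ be a prefix of $S$ in the order of rank. If $D_1\cap S'$ is not empty and $e$ is the last item added to it, then
$$w(D_1\cap S')\le\eps U(e)+w(e)\le2\eps U(e)\le2\eps\,w(S').$$
For every $u\ge0$ the set $S^u=\{e\in S\mid p(e)>u\,w(e)\}$ is such a prefix. Hence
$$p(D_1)=\int_0^\infty w(D_1\cap S^u)\,du\le2\eps\int_0^\infty w(S^u)\,du\le2\eps P.$$

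Next, mark every heavy item independently with probability $\eps$. If a heavy item $e$ has at least $k$ heavy items of larger rank, call the first $k$ of these in the order of pickup its \emph{guards}. Let $D_2$ consist of the marked items and of the heavy items that have guards but no marked guard. A heavy item belongs to $D_2$ with probability at most $\eps+(1-\eps)^k\le2\eps$. Fix an outcome with $p(D_2)\le2\eps P$ and set $D=D_1\cup D_2$.

Suppose that $k+1$ items of $\{e_1,\dots,e_\ell\}\setminus D$ satisfy $U(e)>\sigma(\ell)/\eps$. By the rule for $D_1$, all of them are heavy. Let $e$ be the one of smallest rank. The other $k$ show that $e$ has guards and that all its guards lie in $\{e_1,\dots,e_\ell\}$. Since $e\notin D_2$, some guard $g$ is marked. This gives $\sigma(\ell)\ge w(g)>\eps U(g)\ge\eps U(e)$, a contradiction.
\end{proof}

We now divide the walk into \emph{phases}. Set $\ell_0=0$. Given $\ell_i$, let $c_i$ be the smallest rate that is at least $f(\Lambda(\ell_i))$, so that $\Lambda(\ell_i)\le W(c_i)$. Let $\ell_{i+1}$ be the smallest $\ell>\ell_i$ with
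\begin{equation}\label{eq:phase}
\Lambda(\ell)-\sigma(\ell)/2>W(c_i).
\end{equation}
If there is none, we stop and set $h=i$. Phase $i$ is the part of the walk from position $\ell_i$ to position $\ell_{i+1}$, and its items are the $e_\ell$ with $\ell_i\le\ell<\ell_{i+1}$. Phase $h$ extends to the end of the walk and contains all remaining items.

Let $L_i$ be the length of phase $i$ and $A_i$ the set of items of phases $0,\dots,i$. Put $\sigma_i=w(D\cap A_i)$ and $\tau_i=\sum_{j>i}L_j$. By the choice of $\ell_{i+1}$,
\begin{equation}\label{eq:load}
w(A_i)-\sigma_i/2\le W(c_i)\qquad\text{for }0\le i\le h.
\end{equation}
The load during phase $i$ is at least $\Lambda(\ell_i)$, so $\sum_ic_iL_i\le(1+\eps)T$. By \eqref{eq:phase} we have $f(\Lambda(\ell_{i+1}))>c_i$, and therefore $c_{i+1}\ge(1+\eps)c_i$. Summing a geometric series gives
\begin{equation}\label{eq:tails}
\sum_{i<h}c_{i+1}\tau_i=\sum_{j=1}^hL_j\sum_{i=1}^jc_i\le\frac{(1+\eps)^2}{\eps}\,T\le\frac{2T}{\eps}.
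\end{equation}

The discarded weight also grows geometrically. We say that $e\in S$ is \emph{critical} for $i$ if $\sigma_i/2<U(e)\le\sigma_i/\eps$.

\begin{lemma}\label{lem:critical}
Every item is critical for at most $8k$ indices.
\end{lemma}

\begin{proof}
Let $i+2k\le h$, and consider the $2k$ disjoint sets
$$\{e_\ell\mid\ell_j<\ell\le\ell_{j+1}\},\qquad i\le j<i+2k.$$
They are contained in $A_{i+2k}$. By \eqref{eq:phase} and $\Lambda(\ell_j)\le W(c_j)$, each weighs more than $\sigma(\ell_{j+1})/2\ge\sigma_i/2$. By Lemma~\ref{lem:discard}, at least $k$ of them consist only of items that lie in $D$ or have $U(e)\le\sigma_{i+2k}/\eps$. With \eqref{eq:prefix} we obtain
$$k\sigma_i/2\le\sigma_{i+2k}+\sigma_{i+2k}/\eps\le2\sigma_{i+2k}/\eps,$$
that is, $\sigma_{i+2k}\ge\sigma_i/(4\eps)$.

Now let $e$ be critical for $i$, and let $i+8k\le i'\le h$. Since $\eps\le1/8$,
$$\sigma_{i'}\ge\sigma_i/(4\eps)^4\ge2\sigma_i/\eps\ge2U(e).$$
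Hence $e$ is not critical for $i'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Choice of the cuts.} Choose a residue modulo $H$ uniformly at random and call the indices $i\in\{0,\dots,h-1\}$ with this residue \emph{regular}. Let $D'$ be the set of items that are critical for some regular index. By Lemma~\ref{lem:critical}, the expectation of $p(D')$ is at most $8kP/H\le\eps^2P$. By \eqref{eq:tails}, the expectation of
$$C=\sum_{i\text{ regular}}(2k+2)c_i\tau_i$$
is at most $6kT/(\eps H)=\eps T/2$. By Markov's inequality some residue gives both $p(D')\le\eps P$ and $C\le\eps T$. We fix it and keep the items of $S\setminus(D\cup D')$. Their profit is at least $(1-5\eps)P$.

Call $i<h$ a \emph{jump} if $c_{i+1}>\Gamma c_i$. The \emph{cuts} $i_1<\dots<i_{z-1}$ are the indices that are regular or jumps, so $z\le h+1\le m+1$. With $i_0=-1$ and $i_z=h$, \emph{block} $y$ consists of the phases $i_{y-1}+1,\dots,i_y$. Each block has at most $H$ phases.

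\emph{The quadrants.} For a regular cut $i$, let $\theta_i$ be the largest rank of an item $e\in S$ with $U(e)\le\sigma_i/2$, or $0$ if there is none. Any other cut inherits $\theta_i$ from the preceding regular cut, or has $\theta_i=0$ if there is none. For every cut $i$ and every $e\in S$,
\begin{equation}\label{eq:theta}
\rank(e)\le\theta_i\quad\Longrightarrow\quad U(e)\le\sigma_i/2,
\end{equation}
and for regular cuts the converse holds as well. Set $Q_y=Q(\theta_{i_y},\tau_{i_y})$ for $1\le y<z$. These quadrants are nested, because $\theta_i$ is non-decreasing and $\tau_i$ is non-increasing.

\emph{The trips.} We assign each kept item $e$ to the trip $y$ with $e\in Q_{y-1}\setminus Q_y$. The item is \emph{postponed} if it belongs to a block before $y$, and \emph{advanced} if it belongs to a block after $y$. Trip $y$ has the following legs.
\begin{itemize}
\item If $y>1$, it begins with an \emph{opening leg} at the cut $i=i_{y-1}$. This leg makes a round trip from $t$ to each postponed item of trip $y$, and then goes to the start of block $y$. Its rate is $\max\{c_i,c_{i+1}/\Gamma\}$.
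\item Each phase $i$ of block $y$ is a leg of rate $c_i$. It takes those of its own items that are assigned to trip $y$.
\item If $y<z$, it ends with a \emph{closing leg} at the cut $i=i_y$. This leg follows the whole remainder of the original walk to $t$ and takes the advanced items of trip $y$. Its rate is $c_i$.
\end{itemize}
There are at most $K$ legs, and we add empty legs of the last rate if necessary. The ratio of consecutive rates lies in $[1,\Gamma]$ because every jump is a cut. The first trip follows the entire original walk, so it visits $V_0$.

\emph{Validity.} An item taken on the closing leg at cut $i$ belongs to a phase after $i$, so it lies within distance $\tau_i$ of $t$. As it is not in $Q(\theta_i,\tau_i)$, its rank is at most $\theta_i$. By \eqref{eq:theta} it has $U(e)\le\sigma_i/2$.

Now consider the leg of phase $i$, or the closing or opening leg at cut $i$. Its rate is at least $c_i$. Every item collected up to the end of this leg, on this or an earlier trip, lies in $A_i\setminus D$ or was taken on a closing leg at a cut $i'\le i$. By \eqref{eq:prefix}, the items of the second kind weigh at most $\sigma_i/2$ in total. By \eqref{eq:load}, the load is therefore at most
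$$w(A_i)-\sigma_i+\sigma_i/2\le W(c_i).$$

\emph{Cost.} The phases cost at most $(1+\eps)T$. The items of the opening leg at cut $i$ belong to $Q(\theta_i,\tau_i)$. If there are $b$ of them, the two legs at this cut have total length at most $(2b+2)\tau_i$.

At a jump we have $b\le m$, and both rates are at most $c_{i+1}/\Gamma$. By \eqref{eq:tails}, all jumps together cost at most $(2m+2)\cdot2T/(\eps\Gamma)\le\eps T$.

Any other cut $i$ is regular, and both rates equal $c_i$. An item $e$ of its opening leg has $\rank(e)>\theta_i$, and so $U(e)>\sigma_i/2$. As $e$ is not critical for $i$, we get $U(e)>\sigma_i/\eps$. Moreover $e\in A_i\setminus D$, so Lemma~\ref{lem:discard} gives $b\le k$. These cuts cost at most $C\le\eps T$, which completes the proof.
\end{proof}

\subsection{Combining trips}

An instance of the \emph{trip problem} consists of a start city, a set $V'$ of cities, a set $X\subseteq M$, loads $\lambda$ and $\lambda'$, and bounds $P'\ge0$ and $T'>0$. It asks for a trip from the start city that visits $V'$, takes only items of $X$, is valid for $\lambda$, ends with load at most $\lambda'$, and has profit at least $P'$ and cost at most $T'$.

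A \emph{trip solver} either fails or returns a trip that meets these conditions with $(1-\eps)P'$ and $(1+\eps)T'$ in place of $P'$ and $T'$. If the instance has a solution, the solver fails with probability at most $1/2$. The conditions on the load are not relaxed. This matters because a small error in the load can change $f$ by any factor.

Algorithm~\ref{alg:dp} joins trips by dynamic programming. As in~\cite{PWT}, the table keeps the smallest load found for given rounded objective values. We write $d_{\min}$ and $d_{\max}$ for the smallest and largest distance between two distinct cities.

\begin{algorithm}[t]
For all powers of two $P\in[1,p(M)+1]$ and $T\in[f(0)d_{\min}/4,\;2nf(W)d_{\max}]$:
\begin{itemize}
\item Set $u_P=\eps P/(m+1)$ and $u_T=\eps T/(m+1)$.
\item Create entries $\beta(y,Q,a,b)=\infty$ for $0\le y\le m+1$, all quadrants $Q$ and all integers $0\le a,b\le2(m+1)/\eps$. Set $\beta(0,M,0,0)=0$.
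\item In increasing order of $y\le m$, do the following for each finite entry $\lambda=\beta(y,Q,a,b)$, each quadrant $Q'\subseteq Q$, and all $a'\ge0$, $b'\ge1$ with $a+a'$ and $b+b'$ in range.
\begin{itemize}
\item Form the trip problem with $X=Q\setminus Q'$, initial load $\lambda$, $P'=a'u_P$ and $T'=b'u_T$. Start at $s$ with $V'=V_0$ if $y=0$, and at $t$ with $V'=\emptyset$ otherwise.
\item If the solver succeeds for $\lambda'=W$, use binary search to find a value $\lambda'$ for which it succeeds, such that $\lambda'=0$ or it has failed for $\lambda'-1$.
\item If the trip found ends with a load below $\beta(y+1,Q',a+a',b+b')$, store this load there, together with the extended sequence of trips.
\end{itemize}
\item Output all stored sequences with $y\ge1$.
\end{itemize}
\caption{Approximate Pareto set from a trip solver}
\label{alg:dp}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
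In every metric space, a $7\eps$-Pareto set can be computed with probability at least $1/2$ using $(N/\eps)^{O(1)}$ time and calls to a trip solver. If the solver is deterministic, so is the algorithm.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:dp} makes $(N/\eps)^{O(1)}$ calls. We repeat each call $O(\log(N/\eps))$ times. Then, with probability at least $1/2$, no call on a solvable instance fails, and we assume this event.

A sequence stored at $(y,Q,a,b)$ with $y\ge1$ uses no item of $Q$ and no item twice. It is a solution with profit at least $(1-\eps)au_P$ and time at most $(1+\eps)bu_T$.

Consider a solution with at most $n$ steps, profit $P^*$ and time $T^*$. Choose $P\le P^*<2P$ and $T^*\le T<2T^*$. If $P^*$ or $T^*$ is zero, choose the smallest value of the range instead. Apply Theorem~\ref{thm:structure}, and let trip $y$ have profit $P_y$, cost $T_y$ and final load $\lambda_y$, with $\lambda_0=0$. Put
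$$a_y=\sum_{i\le y}\lfloor P_i/u_P\rfloor,\qquad b_y=\sum_{i\le y}\bigl(\lfloor T_i/u_T\rfloor+1\bigr).$$
These indices are in range, since $P^*<2P$ and $\sum_iT_i\le(1+3\eps)T$.

We claim that $\beta(y,Q_y,a_y,b_y)\le\lambda_y$. This holds for $y=0$. If it holds for $y-1$, then trip $y$ is valid for the stored load. So the trip problem of the transition to $(y,Q_y,a_y,b_y)$ is solvable for every $\lambda'\ge\lambda_y$. The binary search therefore ends with $\lambda'\le\lambda_y$, which proves the claim.

The solution stored at $(z,Q_z,a_z,b_z)$ has profit at least $(1-\eps)((1-5\eps)P^*-\eps P)$ and time at most $(1+\eps)((1+3\eps)T^*+\eps T)$. For positive $P^*$ and $T^*$ these bounds are at least $(1-7\eps)P^*$ and at most $(1+7\eps)T^*$, respectively. For $P^*=0$ the profit guarantee is trivial. For $T^*=0$ the time is less than $f(0)d_{\min}$ and hence zero.
\end{proof}

\section{Approximation Algorithms}\label{sec:approx}

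It remains to construct trip solvers. Before doing so, we recall which guarantees are out of reach.

\subsection{Limits of approximability}

The following standard observations hold already for $f\equiv1$, assuming $P\ne NP$. A set that loses no profit contains an optimal knapsack solution, so the profit cannot be kept exact. Next, take no items, $s=t$ and $V_0=V\subseteq\mathbb{Z}^2$. A tour of length $n$ exists if the grid graph on $V$ is Hamiltonian, which is NP-hard to decide~\cite{Itai}. Otherwise every tour has length at least $n+\sqrt2-1$. So the time cannot be kept exact, and the choice $\eps=1/(3n)$ excludes an FPTAS. Finally, there is no approximation scheme for general metrics, as the metric TSP has none~\cite{PY93}.

\subsection{From trips to labelled walks}

We first remove the need to treat loads exactly. Let $\gamma=\eps/(2K)$.

An instance of the \emph{labelling problem} has cities $x_0,\dots,x_K=t$, rates $c_1,\dots,c_K$ as in a trip, bounds $P''\ge0$ and $T''>0$, and a list $Y$ of at most $n+m$ \emph{requests}. A request has a city, a non-negative value and a set of admissible labels from $\{0,\dots,K\}$. For each admissible label $j\ge1$ it has a size vector in $[0,1]^K$.

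A \emph{plan} gives every request an admissible label and specifies, for each $j\ge1$, a walk from $x_{j-1}$ to $x_j$ through the requests labelled $j$. Its cost is $\sum_jc_jL_j$, where $L_j$ is the length of walk $j$. Its value and size are summed over the requests with non-zero label. A plan is \emph{exact} if its value is at least $P''$, its cost is at most $T''$, and each coordinate of its size is at most $1$. It is \emph{relaxed} if this holds with $(1-\gamma)P''$, $(1+\gamma)T''$ and $1+\gamma$ instead. A \emph{labelling solver} returns a relaxed plan or fails. If an exact plan exists, it fails with probability at most $1/2$.

\begin{lemma}\label{lem:trip}
A trip solver can be built from a labelling solver without further randomness. The number of calls and the additional time are polynomial for fixed $\eps$ in every metric, and efficiently bounded in $\mathbb{R}^d$.
\end{lemma}

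\begin{proof}
If $P'=0$, we replace $X$ by $\emptyset$. Otherwise we cap all profits at $P'$, which does not affect solvability. Call an item \emph{big} if its profit exceeds $\gamma P'$ and \emph{small} otherwise. Suppose that the trip problem has a solution, and take one whose item set is minimal. Its profit is at most $2P'$, so it has fewer than $2/\gamma$ big items.

\emph{Enumeration.} We enumerate the rates, the cities $x_1,\dots,x_{K-1}$ at which consecutive legs meet, and the big items of every leg. There are $(N/\eps)^{O(1)}$ choices for $c_1$ and $O(\eps^{-1}\log(N/\eps))$ for each further rate. For fixed $\eps$ the remaining choices are polynomially many as well.

In $\mathbb{R}^d$ we restrict these remaining choices. As the rates are non-decreasing, leg $j$ lies in the ball of radius $\rho_j=T'/c_j$ around $t$. Let $Z_j$ be a maximal set of cities in this ball with pairwise distances above $\gamma^2\rho_j$. By a volume argument, $|Z_j|\le(3/\gamma^2)^d$. The \emph{$j$-type} of a big item $e\in X$ in the ball consists of a nearest point of $Z_j$ and the integer $\lfloor p(e)/(\gamma^2P')\rfloor$. The \emph{candidates} for leg $j$ are the $2/\gamma$ items of least weight of each $j$-type, or all of them if there are fewer.

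If leg $j$ takes a big item that is not one of its candidates, then some candidate of the same type is unused and weighs no more. We take that candidate instead, using a detour of length at most $4\gamma^2\rho_j$. Each exchange preserves the load conditions, costs at most $4\gamma^2T'$ and loses profit at most $\gamma^2P'$. We then move each $x_j$, $1\le j<K$, to a nearest point of $Z_{j+1}$ by extending both adjacent legs, at a cost of at most $2\gamma^2T'$ each. The new trip has profit at least $(1-2\gamma)P'$ and cost at most $(1+8\gamma+2K\gamma^2)T'\le(1+9\gamma)T'$. So we enumerate only candidates and points of the sets $Z_j$. For given rates, the number of these choices is bounded in terms of $\eps$ and $d$.

\emph{The labelling instance.} For each choice, let $W_j$ be $\min\{W(c_j),\lambda'\}-\lambda$ minus the weight of the big items of legs $1,\dots,j$. We skip the choice if some $W_j$ is negative. Otherwise we create the following requests.
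\begin{itemize}
\item A city of $V'$ admits the labels $1,\dots,K$ and has value and size zero.
\item A chosen big item admits only the label of its leg. Its value is its profit and its size is zero.
\item A small item $e\in X$ has value $p(e)$. It admits label $0$ and every label $j\ge1$ with $w(e)\le W_i$ for all $i\ge j$. Under label $j$, coordinate $i$ of its size is $w(e)/W_i$ for $i\ge j$, with $0/0=0$, and zero for $i<j$.
\end{itemize}
We let $x_0$ be the start city and set $P''=(1-2\gamma)P'$ and $T''=(1+9\gamma)T'$. If the trip problem is solvable, an exact plan exists for at least one choice.

\emph{Restoring the loads.} Consider any relaxed plan that is returned. In each leg, delete small items in order of decreasing rank until at least a fraction $\gamma$ of the weight of its small items is gone. The small items of legs $1,\dots,j$ then weigh at most $(1-\gamma)(1+\gamma)W_j\le W_j$, so all load conditions hold exactly.

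Apart from the last one, the items deleted from a leg have at most a fraction $\gamma$ of the weight of its small items, and they have the least profit per weight. They therefore carry at most a fraction $\gamma$ of its profit. The last one has profit at most $\gamma P'$. The remaining profit is at least
$$(1-\gamma)^2(1-2\gamma)P'-K\gamma P'\ge(1-\eps)P',$$
and the cost is at most $(1+\gamma)(1+9\gamma)T'\le(1+\eps)T'$.
\end{proof}

\subsection{Euclidean instances}

We may assume $d\ge2$. Let $\Delta$ be a power of two and let $\alpha\in\{0,\dots,\Delta-1\}^d$ be a \emph{shift}. The cube $\prod_i[-\alpha_i-\frac12,\,2\Delta-\alpha_i-\frac12]$ is halved repeatedly in all coordinates, down to side length $1$. The resulting cubes are the \emph{cells}, and each facet of a cell carries a regular grid of \emph{portals}. A polygonal walk is \emph{$r$-light} if it crosses each facet of each cell at most $r$ times, and only at portals.

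\begin{theorem}[Arora~\cite{Arora}]\label{thm:arora}
For every $d$ and $\zeta>0$ one can choose $r=r(\zeta,d)$ and $O_{\zeta,d}(\log^{d-1}\Delta)$ portals per facet such that the following holds. Take a polygonal walk of length $L$ with vertices in $\{0,\dots,\Delta\}^d$. For each shift $\alpha$ there is an $r$-light walk with the same ends that visits all these vertices and has length at most $L+E_\alpha$. Here $E_\alpha\ge0$, and the mean of $E_\alpha$ over all shifts is at most $\zeta L$.
\end{theorem}

This is the estimate established in the proof of the structure theorem in~\cite[Section~2]{Arora}, where the walk is closed. Closedness is needed only in the patching lemma, which adds segments so that the graph remains connected and no new vertex of odd degree appears. For an open walk one takes an Euler trail in place of an Euler tour. Paths are also treated in~\cite{Sitters} and~\cite{SD}.

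\begin{lemma}\label{lem:euclid}
In $\mathbb{R}^d$ there is a labelling solver with efficiently bounded running time. For fixed $\eps$ and $d$ there is a deterministic one with polynomial running time.
\end{lemma}

\begin{proof}
Let $\zeta=\gamma/10$. An exact plan stays within distance $T''/c_1$ of $t$. We give label $0$ to all requests outside this ball. We fail if that is not admissible or if some $x_j$ lies outside.

After shortcutting, the walks of a plan have at most $|Y|+K$ segments in total. We move all points to a grid of spacing $\zeta T''/(d\,c_K(|Y|+K))$, which changes the cost of such a plan by at most $\zeta T''$. Since $c_K/c_1\le\Gamma^K$, we can take $\Delta=O(d(|Y|+K)\Gamma^K/\zeta)$ in grid units. Thus $\log\Delta=O_{\eps,d}(\log N)$.

Choose one random shift and apply Theorem~\ref{thm:arora} to each of the $K$ walks of an exact plan. By Markov's inequality, with probability at least $1/2$ we obtain a plan with the same labels and $r$-light walks, of cost at most $(1+2\zeta)(1+\zeta)T''\le(1+4\zeta)T''$. Call it the \emph{reference plan}.

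\emph{States.} We use the tree of cells, subdividing only cells that contain a request or some $x_j$. The requests of a unit cell all lie at its centre. We attach them as the leaves of a balanced binary tree below this cell. The whole tree has $J=O_{\eps,d}(N\log N)$ nodes and $h=O_{\eps,d}(\log N)$ levels.

The \emph{interface} of a cell lists, for each of the $K$ walks, the two ends of each of its pieces inside the cell. These ends are portals or the points $x_{j-1},x_j$. Each walk has at most $2dr+1$ pieces, so there are $(\log N)^{O_{\eps,d}(1)}$ interfaces. At a node below a unit cell, the interface is the set of walks that touch the centre.

We treat the cost divided by $T''$ as one more coordinate of the size. A \emph{state} consists of an interface and a vector of $K+1$ entries from
$$\mathcal{G}=\bigl\{(\zeta/J)\,(1+\zeta/(2h))^i\mid i=0,1,2,\dots\bigr\}\cap[0,2].$$
As $|\mathcal{G}|=O_{\eps,d}(\log^2N)$, each node has $(\log N)^{O_{\eps,d}(1)}$ states. For each state we keep a partial plan of largest value among those generated.

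\emph{Transitions.} In an empty cell the pieces are straight segments. In any other unit cell we try, for each piece, the straight segment and the path through the centre. A request may take an admissible label that is $0$ or belongs to a walk touching the centre. At an inner node we try all combinations of states of the children. At a subdivided cell we also try all ways of joining the children's pieces into the pieces of the interface, using each exactly once. At every node we add the vectors of the children and the node's own contribution, and round each entry up to $\mathcal{G}$. A combination is dropped if this is impossible. The time per node is $(\log N)^{O_{\eps,d}(1)}$ times a fixed polynomial.

\emph{Accuracy.} Every stored vector bounds the true vector from above. Rounding turns $u$ into at most $(1+\zeta/(2h))(u+\zeta/J)$. So the reference plan leads to a state at the root whose entries are at most
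$$(1+\zeta/(2h))^h(1+4\zeta+\zeta)\le1+7\zeta.$$
A transition depends only on the states of the children. By induction, the table therefore holds at least the value of the reference plan at each state that this plan leads to. Replacing square roots by rational upper bounds of relative error $\zeta/2$ raises the bound above to at most $1+8\zeta$.

We return a complete plan of value at least $P''$ whose entries are at most $1+8\zeta$, if the root holds one. After shortcutting and moving the points back, its cost is at most $(1+9\zeta)T''$. Hence it is relaxed.

For fixed $\eps$ and $d$ there are only $\Delta^d=N^{O_{\eps,d}(1)}$ shifts. Trying all of them makes the solver deterministic.
\end{proof}

We combine Lemmas~\ref{lem:trip} and~\ref{lem:euclid} with Theorem~\ref{thm:reduction}, using the accuracy $1/\lceil8/\eps\rceil$, and obtain the main result.

\begin{theorem}\label{thm:euclid}
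Let the cities lie in $\mathbb{R}^d$, let $f$ be positive, non-decreasing and computable in polynomial time, and let $0<\eps\le1$. An $\eps$-Pareto set for profit and travel time can be computed with probability at least $1/2$ in time $F(\eps,d)N^{O(1)}$, where the exponent is an absolute constant. For fixed $\eps$ and $d$ it can be computed in deterministic polynomial time.
\end{theorem}

The success probability can be raised by taking the union of independent runs.

\subsection{Planar graphs}

Now let $V$ be the vertex set of a connected undirected planar graph with positive edge lengths, and let $\dist$ be the shortest path metric. We use the following result from a recent preprint. We need it only for fixed $\zeta$ and polynomially bounded integer lengths.

\begin{theorem}[Le~\cite{Le}]\label{thm:le}
Given a planar graph on $n$ vertices and $\zeta\in(0,1)$, one can sample in polynomial time an edge-weighted graph $G'$ of treewidth $O(\zeta^{-1}\log n)$ that contains its vertices, such that $\dist_{G'}(u,v)\ge\dist(u,v)$ and $\mathbb{E}[\dist_{G'}(u,v)]\le(1+\zeta)\dist(u,v)$ for all $u,v$.
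\end{theorem}

\begin{theorem}\label{thm:planar}
For planar graphs, $f$ as in Theorem~\ref{thm:euclid} and every fixed $\eps>0$, an $\eps$-Pareto set can be computed in polynomial time with probability at least $1/2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:trip}, it suffices to give a labelling solver. Let $\zeta=\gamma/10$. Delete all edges longer than $T''/c_1$ and keep the component of $t$. As before, requests outside it receive label $0$, and we fail if this is inadmissible or some $x_j$ lies outside. Round the lengths up to multiples of $\zeta T''/(c_Kn(|Y|+K))$. In this unit they are polynomially bounded integers, and the cost of a shortcut exact plan grows by at most $\zeta T''$. Now sample $G'$ by Theorem~\ref{thm:le}. By Markov's inequality, with probability at least $3/4$ this plan costs at most $(1+4\zeta)(1+\zeta)T''\le(1+6\zeta)T''$ in $G'$.

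A \emph{configuration} consists of admissible labels and, for each $j$, a vertex set $V_j$ of $G'$ with multiplicities from $\{0,1,2\}$ on the edges inside $V_j$. The set $V_j$ must contain $x_{j-1}$, $x_j$ and the requests labelled $j$. The vertices of odd degree must be $x_{j-1}$ and $x_j$, or none if these coincide. The configuration is \emph{connected} if all $K$ multigraphs are connected. Every plan gives a connected configuration of no larger cost, by deleting surplus pairs of parallel edges. Conversely, Euler trails turn a connected configuration into a plan.

Round the cost of each edge in each walk down to a multiple of $\zeta T''/(2K|E(G')|)$, and the sizes down to multiples of $\zeta/|Y|$. Cap the values at $P''$ and round them down to multiples of $\zeta P''/|Y|$, ignoring them if $P''=0$. We look for a connected configuration with rounded cost at most $(1+6\zeta)T''$, rounded sizes at most $1$ and rounded value at least $(1-\zeta)P''$. The plan above provides one, and any such configuration gives a relaxed plan in the original graph. All relevant totals now have polynomial range.

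We find one with the Cut\&Count method~\cite{Cygan}. View a configuration as a set of elementary choices: a label for a request, a vertex for a set $V_j$, or a multiplicity for an edge in a walk. Give the elementary choices independent random tags from a sufficiently large polynomial range. By the isolation lemma~\cite{MVV}, if a sought configuration exists, then with probability at least $7/8$ exactly one of them has the least total tag.

Count the configurations, connected or not, together with $2$-colourings of each $V_j$ in which $x_j$ has the first colour and no used edge joins different colours. A configuration whose multigraphs have $g_1,\dots,g_K$ components is counted $\prod_j2^{g_j-1}$ times. This number is odd exactly when the configuration is connected. We compute these counts, for all totals of tag, cost, size and value, by dynamic programming over a tree decomposition of width $O(\zeta^{-1}\log n)$. Such a decomposition can be found in polynomial time~\cite{RS}. For each bag vertex and each $j$, the table records either that the vertex is outside $V_j$, or its colour and the parity of its degree. This gives $5^{O(K\zeta^{-1}\log n)}$ patterns per bag, which is polynomial for fixed $\eps$.

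The least tag with an odd count within the bounds is that of the isolated configuration. An elementary choice belongs to this configuration exactly when forbidding the choice makes that count even. We recover the configuration in this way and verify it. The probability of failure is at most $1/4+1/8$.
\end{proof}

\subsection{The gain over the baseline cost}

We return to the single objective $B(x)=P(x)-R\cdot T(x)$ with renting rate $R>0$, where $s=t$ and $V_0=V$. Let $L_0$ be the length of a shortest tour. The \emph{baseline cost} $C_0=Rf(0)L_0$ is the least cost of traveling empty. In analogy with~\cite{PWT}, the gain is $B'(x)=B(x)+C_0$, and $OPT\ge0$ denotes its maximum.

\begin{corollary}\label{cor:gain}
Fix $d$, $\eps>0$ and $\kappa\ge1$. For TTP instances in $\mathbb{R}^d$ with $f(W)/f(0)\le\kappa$, a solution $x$ with
$$B'(x)\ge(1-\eps)\,OPT-\eps\,C_0$$
can be computed in deterministic polynomial time.
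\end{corollary}

\begin{proof}
Let $x^*$ be optimal. Its items could be collected along a shortest tour, so $R\,T(x^*)\le\kappa C_0$ and hence $P(x^*)\le OPT+\kappa C_0$. We apply Theorem~\ref{thm:euclid} with accuracy $\eps/(2\kappa)$ and select the best solution, using the rational time bounds from the proof of Theorem~\ref{thm:reduction}. The loss is at most
$$\frac{\eps}{2\kappa}\bigl(P(x^*)+R\,T(x^*)\bigr)\le\eps\,OPT+\eps\,C_0.$$
\end{proof}

For the classical speed law, $f(W)/f(0)=v_{\max}/v_{\min}$. The term $\eps C_0$ cannot be removed unless $P=NP$, because without items only a shortest tour has non-negative gain.

\section{Conclusion}\label{sec:conclusion}

In Euclidean space of fixed dimension and on planar graphs, profit and travel time in the TTP can be approximated together to any fixed accuracy, for every positive monotone speed law. In every metric, the interaction between tour and packing reduces to routing a constant number of walks under a constant number of budgets. A labelling solver for another class of metrics therefore gives a scheme for that class at once.

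The dependence on $\eps$ is far too large for practical use, and we report no experiments. Our method also relies on discarding items, so it does not cover a prescribed packing. Finally, the argument against exact travel time uses required cities. We leave open whether the time can be kept exact when $V_0=\emptyset$ and only the profit is relaxed.

\end{document}
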